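\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lest}{\leq_{st}}

\begin{document}
\title{On the order of the stations in a tandem queue with coupled processors and global breakdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The order of the stations in a tandem queue with coupled processors}
\institute{}
\maketitle

\begin{abstract}
Two stations in series, with exponential service requirements of parameters $\nu_1$ and $\nu_2$, share one unit of capacity with weights $p$ and $1-p$, $0<p<1$, and are subject to global breakdowns. We ask what happens when the stations are exchanged, each keeping its weight. For uncoupled stations, Weber's theorem says that the total number of jobs keeps its law. For coupled stations we prove a reciprocity law instead: the joint queue length distribution of one order explicitly determines that of the other, both in steady state and for an initially empty line with arbitrary input. In the stable Markovian model, the stationary number of jobs is stochastically smaller in the given order if and only if $p\leq1-p$ and $p\nu_1\leq(1-p)\nu_2$, whatever the arrival and breakdown rates. The two means satisfy an explicit linear relation. When the two inequalities point in opposite directions, the time scale of the breakdowns alone can decide which mean is smaller. For initially empty lines of any length, the analogous inequalities remain sufficient for the first two stations under arbitrary input, and for any two adjacent stations when all jobs arrive at once. An example shows that the last restriction cannot be dropped.
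\end{abstract}

\section{Introduction}
When every job needs several operations that may be performed in any order, the designer of the line has to choose that order. For independent exponential servers the choice is immaterial. Weber \cite{web} proved that, for an initially empty line and any input, the law of the departure process is the same for all orders.

The situation changes when the stations draw on a common capacity. Effort spent on a new job at the first station is then withheld from an older job at the second. The total workload still does not depend on the order, but the number of jobs that carry it does. A comparison is not easy, since the known stationary solutions are contour integrals involving conformal mappings that are computed numerically \cite{res,van,dim}.

Here we make this comparison for the model of Dimitriou \cite{dim}. Two stations in series share one unit of capacity in proportions $p$ and $1-p$, and a station that is the only nonempty one receives all of it. Breakdowns stop both stations, while jobs keep arriving at a modified rate. We ask which station should be placed first, and whether any exact symmetry takes the place of Weber's theorem. Throughout, a station keeps both its service requirement and its weight when it is moved.

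\subsection{Related work}
The analysis of coupled processors by boundary value problems goes back to Fayolle and Iasnogorodski \cite{fay}. The tandem model was solved by Resing and \"Ormeci \cite{res}. Its numerical treatment and its tail asymptotics are in \cite{van} and \cite{gui}. Dimitriou \cite{dim} added global breakdowns, solved the resulting boundary value problem, and expanded the solution around $p=0$ by the method of \cite{walr}. These papers treat two stations, in steady state and in a fixed order.

Other proofs of Weber's theorem were given in \cite{leh,ana,tso}. Petrov and Saenz \cite{pet} describe the exchange of two rates by a Markov map that truncates one queue length at an independent geometric variable. This geometric rescaling is the closest antecedent of our reciprocity law, and it suggested the change of variables in Section \ref{sec:K}. Optimal orders are known in special cases, such as nonoverlapping service times \cite{tem} or the last two stations of an exponential line with finite buffers \cite{din}; see \cite{whi} for approximations. In all these works each station has its own server. We know of no earlier result on the order of coupled processors.

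\subsection{Our contribution}
\paragraph{Applications} The results give a sequencing rule for an assembly line whose stations share a workforce or a power supply. Suppose that the nonempty stations share the capacity equally. For two stations, the one with the larger mean requirement should come first, for every input. For any number of stations, a backlog presented to an empty line should be processed in decreasing order of mean requirement.

\paragraph{Fundamental contribution} We show that the queue length generating function equals that of a single server queue plus a fixed quadratic polynomial times the generating function of a random walk that is \emph{killed} on leaving the quarter plane. Exchanging the stations only rescales one variable in the latter function (Theorems \ref{th:trans} and \ref{th:stat}). This yields a necessary and sufficient condition for the stochastic ordering of the stationary numbers of jobs (Theorem \ref{th:order}), and an exact relation between their means (Theorem \ref{th:mean}). For longer lines, which the boundary value method does not cover, we prove an exchange formula for the first two stations under arbitrary input, and for any adjacent pair when all jobs arrive at once (Theorem \ref{th:K}).

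Section \ref{sec:mod} describes the model and Section \ref{sec:zero} treats the reference case $p=0$. Two stations are studied in Section \ref{sec:rec} and longer lines in Section \ref{sec:K}. Section \ref{sec:num} gives examples, and two proofs are placed in the appendices.

\section{The model and the functional equations}\label{sec:mod}
Each job visits station 1 and then station 2, and each station serves in order of arrival. The service requirements are independent, and exponential with parameter $\nu_j$ at station $j$. The stations work at speeds $p$ and $q:=1-p$ when both are nonempty. Otherwise the nonempty one works at speed 1. Except in the reference case $p=0$, we assume $0<p<1$, and we put
\[
\mu_1=p\nu_1,\qquad\mu_2=q\nu_2,\qquad\sigma=\mu_1+\mu_2,\qquad r=\mu_2/\mu_1 .
\]
The queue lengths are $Q_1,Q_2$, and $L=Q_1+Q_2$. A star refers to the \emph{exchanged line}, in which $(\nu_1,\nu_2,p)$ is replaced by $(\nu_2,\nu_1,q)$. Thus $\mu_1^*=\mu_2$ and $\mu_2^*=\mu_1$. We write $L\lest L^*$ if $\Prob(L\geq l)\leq\Prob(L^*\geq l)$ for all $l$.

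Service completions act on the probability generating function (pgf) of $(Q_1,Q_2)$ through the operator
\begin{align*}
\mathcal{S}_pf={}&\Big[\mu_1\frac yx+\frac{\mu_2}{y}-\sigma\Big]f(x,y)\\
&+\frac{F(x,y)}{xy}\big[qf(x,0)-pf(0,y)\big]+\frac{C(x,y)}{xy}f(0,0),
\end{align*}
where
\[
F(x,y)=\nu_2x(y-1)+\nu_1y(y-x),\qquad C(x,y)=q\nu_1y(x-y)+p\nu_2x(y-1).
\]
This is verified by taking $f=1$, $x^n$, $y^k$ and $x^ny^k$. We use two settings.

\paragraph{Arbitrary input} The line starts empty, and the arrival epochs and the down periods are independent of the service requirements. Condition on them and delete the down periods from the time axis, so that the jobs of one down period form a batch. It then suffices to study a line without breakdowns, fed by a deterministic \emph{input} $A(t)<\infty$, the number of arrivals in $[0,t]$. The pgf $P_t(x,y)$ at time $t$ is a polynomial. It satisfies $\partial_tP_t=\mathcal{S}_pP_t$ between arrivals and is multiplied by $x$ at each arrival.

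\paragraph{The Markovian model} As in \cite{dim}, breakdowns occur at rate $\gamma\geq0$ and repairs at rate $\tau>0$. Jobs arrive at rate $\lambda_0\geq0$ while the line operates and at rate $\lambda_1\geq0$ while it is down. Let $D(x)=\lambda_1(1-x)+\tau$. In operating time the input is compound Poisson, batches of size $l$ having rate $a_l$, where
\[
a(x):=\sum_{l\geq1}a_l(1-x^l)=\lambda_0(1-x)+\frac{\gamma\lambda_1(1-x)}{D(x)} .
\]
Near $x=1$ we have $a(x)=-\lambda(x-1)-\beta(x-1)^2+O((x-1)^3)$, with
\[
\lambda=\lambda_0+\gamma\lambda_1/\tau,\qquad\beta=\gamma\lambda_1^2/\tau^2 .
\]
We assume $\lambda>0$ and the stability condition
\begin{equation}\label{stab}
\rho:=\lambda\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)<1 .
\end{equation}
Let $\Pi(x,y)=\sum\pi(n,k)x^ny^k$ be the stationary pgf given that the line operates. The functional equations of \cite[Sect.~2]{dim} say that
\begin{equation}\label{fe}
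a(x)\Pi=\mathcal{S}_p\Pi,
\end{equation}
and that the unconditional stationary pgf is $\chi(x)\Pi(x,y)$, where
\[
\chi(x)=\frac{\tau}{\tau+\gamma}\Big(1+\frac{\gamma}{D(x)}\Big)
\]
is itself a pgf. In operating time the total workload is that of a stable $M^X/G/1$ queue with finite second moments, so its stationary mean is finite. Given the queue lengths, its mean is at least $L/\nu_2$. Hence $E(L)<\infty$.

\section{The case $p=0$}\label{sec:zero}
For $p=0$ a job passes through both stations before the next one is started. The line is then a first-come first-served queue whose service time is the sum of the two requirements. We mark this case by a circle. Let
\[
d_n(t)=\nu_2\Prob\big(Q^\circ_1(t)=n,\,Q_2^\circ(t)=1\big),\qquad d_n=\nu_2\pi^\circ(n,1)
\]
be the transient and stationary rates of departures that leave $n$ jobs behind, and put $d(x)=\sum_{n\geq1}d_nx^{n-1}$ and $M=\sum_{n\geq1}nd_n$. The law of the service time is symmetric in $\nu_1,\nu_2$. Therefore so are $d_n(t)$, $d_n$ and the law of $L^\circ$.

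\begin{lemma}\label{lem:zero}
Let $\psi(x)=x(1+a(x)/\nu_1)(1+a(x)/\nu_2)$. Under (\ref{stab}),
\begin{equation}\label{pk}
\sum_{n\geq0}d_nx^n=\frac{(1-\rho)a(x)}{1-\psi(x)},
\end{equation}
and
\begin{equation}\label{dM}
d(1)=\lambda-(1-\rho)a(0),\qquad M=\frac{\beta+\lambda\rho-\lambda^3/(\nu_1\nu_2)}{1-\rho}.
\end{equation}
The radius of convergence $x_0>1$ of $d(x)$ satisfies $\psi(x_0)=1$ and $-\min(\nu_1,\nu_2)<a(x_0)<0$. It is smaller than the radii of convergence of $a$ and $\chi$.
\end{lemma}
\begin{proof}
Write $\Pi^\circ=f_0(x)+yf_1(x)$, where $f_0(0)=1-\rho$. Equation (\ref{fe}) becomes
\[
af_0=\nu_2f_1-\nu_1(f_0-f_0(0)),\qquad (a+\nu_2)xf_1=\nu_1(f_0-f_0(0)).
\]
Solving for $\nu_2f_1$ gives the Pollaczek--Khinchine formula (\ref{pk}). Its value at $0$ and its expansion at $1$ give (\ref{dM}).

We have $\psi(1)=1$ and $\psi'(1)=1-\rho>0$. As $x$ increases from 1 to the common radius of convergence of $a$ and $\chi$, the function $a$ decreases to $-\infty$, and $\psi$ vanishes when $a=-\min(\nu_1,\nu_2)$. Before that point there is a first $x_0>1$ with $\psi(x_0)=1$. It is the first positive pole of (\ref{pk}), and hence the radius of convergence by Pringsheim's theorem.\qed
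\end{proof}

The same equations give $a(x)\Pi^\circ(x,x)=(1-x)\sum_{n\geq0}d_nx^n$, so that
\begin{equation}\label{Lzero}
E(L^\circ)=\frac{M-\beta}{\lambda}+\frac{\gamma\lambda_1}{\tau(\tau+\gamma)} .
\end{equation}

\section{The case $0<p<1$: A reciprocity law}\label{sec:rec}
Consider a walk with steps $(-1,1)$ at rate $\mu_1$ and $(0,-1)$ at rate $\mu_2$, which is killed when it leaves the quarter plane. It acts on generating functions by
\[
\mathcal{T}g=\mu_1\frac yx\big[g(x,y)-g(0,y)\big]+\frac{\mu_2}{y}\big[g(x,y)-g(x,0)\big]-\sigma g(x,y).
\]

\begin{lemma}\label{lem:op}
For every formal power series $g(x,y)$ the following hold.
\begin{enumerate}
\item[(i)] $\mathcal{S}_p(Fg)=F\,\mathcal{T}g$.
\item[(ii)] $\mathcal{S}_p-\mathcal{S}_0$ annihilates $y$ and all $x^n$, $n\geq0$, and maps $x^ny$ to $pFx^{n-1}$ for $n\geq1$.
\item[(iii)] If $\tilde g(x,y)=g(x,ry)$, then $(\mathcal{T}^*\tilde g)(x,y)=(\mathcal{T}g)(x,ry)$.
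\end{enumerate}
\end{lemma}
\begin{proof}
Since $F(x,0)=-\nu_2x$, $F(0,y)=\nu_1y^2$ and $F(0,0)=0$, the boundary terms of $\mathcal{S}_p(Fg)$ add up to $-F[\mu_2g(x,0)/y+\mu_1yg(0,y)/x]$. This proves (i). The weight matters only when both stations are nonempty, and there the difference of the operators is multiplication by $p\nu_1(y/x-1)-p\nu_2(1/y-1)=pF/(xy)$. This proves (ii). Part (iii) follows from $\mu_1r=\mu_2$ and $\mu_2/r=\mu_1$.\qed
\end{proof}

Part (i) turns reflecting boundaries into absorbing ones, in the spirit of Siegmund's one-dimensional duality \cite{sie}. Below, $P_t^{\circ*}$, $\Pi^{\circ*}$ and $F^*$ are obtained from $P_t^\circ$, $\Pi^\circ$ and $F$ by exchanging $\nu_1$ and $\nu_2$.

\begin{theorem}\label{th:trans}
For an initially empty line with any input, there are polynomials $G_t(x,y)=\sum g_t(i,k)x^iy^k$ with nonnegative coefficients such that
\begin{equation}\label{rec}
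P_t=P_t^\circ+\frac p{\nu_2}F(x,y)G_t(x,y),\qquad
P_t^*=P_t^{\circ*}+\frac q{\nu_1}F^*(x,y)G_t(x,ry).
\end{equation}
Moreover, for $l\geq1$,
\begin{align}
\Prob(L(t)\geq l)-\Prob(L^\circ(t)\geq l)&=p\sum_{i+k=l-2}g_t(i,k),\label{tail1}\\
\Prob(L^*(t)\geq l)-\Prob(L(t)\geq l)&=\sum_{i+k=l-2}(qr^k-p)\,g_t(i,k).\label{tail2}
\end{align}
In particular, $L(t)\lest L^*(t)$ for all $t$ if $p\leq q$ and $\mu_1\leq\mu_2$.
\end{theorem}
\begin{proof}
Let $G_0=0$, let $G_t$ be multiplied by $x$ at each arrival, and between arrivals let
\begin{equation}\label{Gt}
\partial_tG_t=\mathcal{T}G_t+\sum_{n\geq1}d_n(t)x^{n-1}.
\end{equation}
As $\mathcal{T}$ does not raise the total degree, this is a finite linear system. Its off-diagonal entries and its source term are nonnegative, so $g_t(i,k)\geq0$. By Lemma \ref{lem:op}(i),(ii), between arrivals,
\begin{align*}
\partial_t\Big(P_t^\circ+\frac p{\nu_2}FG_t\Big)&=\mathcal{S}_0P_t^\circ+\frac p{\nu_2}\mathcal{S}_p(FG_t)+(\mathcal{S}_p-\mathcal{S}_0)P_t^\circ\\
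&=\mathcal{S}_p\Big(P_t^\circ+\frac p{\nu_2}FG_t\Big).
\end{align*}
The initial value and the jumps also agree with those of $P_t$, which proves the first identity in (\ref{rec}). The source term in (\ref{Gt}) is the same for the exchanged line. Hence $G_t^*(x,y)=G_t(x,ry)$ by Lemma \ref{lem:op}(iii), which proves the second.

Finally, $\sum_{l\geq1}\Prob(L(t)\geq l)x^{l-1}=(P_t(x,x)-1)/(x-1)$ and $F(x,x)=\nu_2x(x-1)$. This gives (\ref{tail1}). Subtracting it from its starred version gives (\ref{tail2}).\qed
\end{proof}

\begin{theorem}\label{th:stat}
In the Markovian model under (\ref{stab}), there is a series $G(x,y)=\sum g(i,k)x^iy^k$ with nonnegative coefficients, with $G(1,1)$ and $G(1,r)$ finite, such that
\begin{equation}\label{recs}
\Pi=\Pi^\circ+\frac p{\nu_2}F(x,y)G(x,y),\qquad
\Pi^*=\Pi^{\circ*}+\frac q{\nu_1}F^*(x,y)G(x,ry).
\end{equation}
With $g=0$ outside the quarter plane, we have for $i,k\geq0$
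\begin{equation}\label{bal}
\begin{split}
(a(0)+\sigma)g(i,k)={}&\sum_{l\geq1}a_lg(i-l,k)+\mu_1g(i+1,k-1)\\
&+\mu_2g(i,k+1)+1_{\{k=0\}}d_{i+1}.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
The coefficient of $x^iy^{k+2}$ in $FG_t$ is
\[
\nu_1g_t(i,k)+(\nu_2-\nu_1)g_t(i-1,k+1)-\nu_2g_t(i-1,k+2).
\]
By induction on $i$, each $g_t(i,k)$ is therefore a fixed finite linear combination of coefficients of $P_t-P_t^\circ$. Average over the compound Poisson input and let $t\to\infty$. The queue length distributions converge by (\ref{stab}), so the averages of $g_t(i,k)$ converge to limits $g(i,k)\geq0$. Identities (\ref{rec})--(\ref{tail2}) pass to the limit coefficientwise. Summing (\ref{tail1}) and its starred version over $l$ gives
\begin{equation}\label{Delta}
\Delta:=E(L)-E(L^\circ)=pG(1,1),\quad\ \Delta^*:=E(L^*)-E(L^\circ)=qG(1,r),
\end{equation}
and these are finite. (The factor $\chi$ adds the same amount to all three means.) Insert (\ref{recs}) in (\ref{fe}) and use Lemma \ref{lem:op} and $a\Pi^\circ=\mathcal{S}_0\Pi^\circ$. This gives $F\cdot(aG-\mathcal{T}G-d)=0$, which is (\ref{bal}).\qed
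\end{proof}

\begin{remark}
Either of $\Pi,\Pi^*$ determines $G$, and hence the other. For instance, putting $x=0$ in (\ref{recs}) and using $\nu_2\pi^\circ(0,1)=d_0$ gives
\[
\nu_1\pi^*(0,k)=r^{k-1}\nu_2\pi(0,k),\qquad k\geq1 .
\]
\end{remark}

The next theorem settles the stochastic comparison for every stable choice of the parameters.

\begin{theorem}\label{th:order}
In the Markovian model under (\ref{stab}), the stationary numbers of jobs satisfy $L\lest L^*$ if and only if
\begin{equation}\label{cond}
p\leq1-p\qquad\text{and}\qquad p\nu_1\leq(1-p)\nu_2 .
\end{equation}
They have the same law if and only if $p=1/2$ and $\nu_1=\nu_2$.
\end{theorem}
\begin{proof}
Put $G_k(x)=\sum_ig(i,k)x^i$. As in (\ref{tail2}), we obtain from (\ref{recs})
\begin{equation}\label{tail3}
\sum_{l\geq2}\big[\Prob(L^*\geq l)-\Prob(L\geq l)\big]x^{l-2}=\chi(x)\sum_{k\geq0}(qr^k-p)\,x^kG_k(x),
\end{equation}
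and the difference for $l=1$ is zero. Under (\ref{cond}), $qr^k\geq p$ for all $k$, so $L\lest L^*$.

Conversely, let $L\lest L^*$. The constant term of (\ref{tail3}) is $(q-p)\chi(0)g(0,0)$, and $g(0,0)\geq d_1/(a(0)+\sigma)>0$ by (\ref{bal}). Hence $p\leq q$. That $r\geq1$ is proved in Appendix \ref{app:nec}. The last assertion follows by applying the first to both orders.\qed
\end{proof}

\subsection{Performance metrics}
The mean workload $(1/\nu_1+1/\nu_2)E(Q_1)+E(Q_2)/\nu_2$ does not depend on $p$, and $E(Q_2^\circ)=\lambda/\nu_2$. Hence
\begin{equation}\label{EQ}
E(L)=E(L^\circ)+\Delta,\qquad E(Q_2)=\frac{\lambda}{\nu_2}+\Big(1+\frac{\nu_1}{\nu_2}\Big)\Delta ,
\end{equation}
so $\Delta$ determines both mean queue lengths.

\begin{theorem}\label{th:mean}
In the Markovian model under (\ref{stab}),
\begin{equation}\label{mean}
\nu_1(\mu_1-\lambda)\Delta-\nu_2(\mu_2-\lambda)\Delta^*=(\mu_1-\mu_2)M .
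\end{equation}
In particular, $\Delta=M/\nu_1$ if $(1-p)\nu_2=\lambda$.

Suppose further that $p<q$ and $\mu_1>\mu_2$. Put $\kappa=M/d(1)$ and $\theta=\nu_1(\mu_1-\lambda)-\nu_2(\mu_2-\lambda)$. Then
\begin{equation}\label{crit}
\begin{array}{ll}
E(L)<E(L^*)&\quad\text{if }\ \kappa<\kappa_-:=q\theta/(\mu_1^2-\mu_2^2),\vspace{1mm}\\
E(L)>E(L^*)&\quad\text{if }\ \kappa>\kappa_+:=q\theta/(\mu_1-\mu_2)^2 .
\end{array}
\end{equation}
\end{theorem}
\begin{proof}
For $x,y\in(0,1]$, equation (\ref{bal}) reads
\begin{equation}\label{Geq}
\Big[a(x)+\sigma-\mu_1\frac yx-\frac{\mu_2}y\Big]G(x,y)=d(x)-\mu_1\frac yxG(0,y)-\frac{\mu_2}yG(x,0).
\end{equation}
Taking $y=1$ gives
\[
[xa(x)+\mu_1(x-1)]G(x,1)=xd(x)-\mu_1G(0,1)-\mu_2xG(x,0).
\]
Subtract the value at $x=1$, divide by $x-1$ and let $x\uparrow1$. With $J=\sum_i(i+1)g(i,0)$ we get the first of
\[
(\mu_1-\lambda)G(1,1)=M-\mu_2J,\qquad(\mu_2-\lambda)G^*(1,1)=M-\mu_1J,
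\]
and in particular $J<\infty$. The second is the same identity for $G^*(x,y)=G(x,ry)$, which has the same $J$. Eliminating $J$ and using (\ref{Delta}) gives (\ref{mean}). Condition (\ref{stab}) says that $p/\mu_1+q/\mu_2<1/\lambda$, so $\max(\mu_1,\mu_2)>\lambda$. Thus $\mu_2=\lambda$ implies $\mu_1>\lambda$, and (\ref{mean}) gives $\Delta=M/\nu_1$.

Now let $p<q$ and $\mu_1>\mu_2$. Then $\mu_1>\lambda$ and $\nu_1>\nu_2$, so $\theta>0$. By (\ref{mean}),
\begin{equation}\label{sign}
\nu_1(\mu_1-\lambda)(\Delta-\Delta^*)=(\mu_1-\mu_2)M-\theta\Delta^* .
\end{equation}
The starred version of (\ref{bal}) at $k=0$, summed over $i$, gives $\sigma G^*(1,0)\geq d(1)$. The starred version of (\ref{Geq}) at $x=1$ is
\[
(y-1)(\mu_1-\mu_2y)G^*(1,y)=yd(1)-\mu_2y^2G^*(0,y)-\mu_1G^*(1,0).
\]
Its left derivative at $y=1$ gives $(\mu_1-\mu_2)G^*(1,1)\leq d(1)$. Hence
\[
qd(1)/\sigma\leq\Delta^*\leq qd(1)/(\mu_1-\mu_2),
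\]
and (\ref{crit}) follows from (\ref{sign}).\qed
\end{proof}

\begin{remark}
Let $p<q$ and $\mu_1>\mu_2$. If $\lambda_0,\lambda_1\to0$ with the other parameters fixed, then $\kappa\to1$ by (\ref{dM}), while $\kappa_-\to(q\mu_1^2/p-\mu_2^2)/(\mu_1^2-\mu_2^2)>1$. So the given order has the smaller mean in light traffic. On the other hand, $\kappa_+$ is bounded, and $\kappa\to\infty$ when $\rho\to1$. The same happens at any fixed load if $\gamma\lambda_1>0$ and $\gamma,\tau\to0$ with $\gamma/\tau$ fixed. So the exchanged order has the smaller mean in heavy traffic, and also when breakdowns are rare and long enough.
\end{remark}

\begin{remark}
The power series approximation of \cite{dim} is an expansion around $p=0$. The coefficient of $\Delta^*$ in (\ref{mean}) does not vanish at $p=0$. Hence (\ref{mean}) converts an expansion of the means at weight 0 into an expansion, of the same order, of the means of the exchanged line at weight 1.
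\end{remark}

\section{The case of $K$ stations: An exchange formula}\label{sec:K}
Consider now $K\geq2$ stations in series. Station $i$ has exponential requirements with parameter $\nu_i$ and a weight $\phi_i>0$, and $\mu_i=\phi_i\nu_i$. The nonempty stations share the unit capacity in proportion to their weights. Breakdowns are removed as in Section \ref{sec:mod}, and $\delta_m$ is the departure time of job $m$ from the line. Fix $j<K$. A star now refers to the exchange of $(\nu_j,\phi_j)$ with $(\nu_{j+1},\phi_{j+1})$, and a quantity is called \emph{symmetric} if this exchange does not alter it.

\begin{theorem}\label{th:K}
Let the line start empty. Assume either that $j=1$ and the input is arbitrary, or that $j$ is arbitrary and all jobs arrive at time $0$. Then for all $m\geq1$ and $t\geq0$,
\begin{equation}\label{exch}
\Prob(\delta_m\leq t)=h_0-\phi_j\sum_{l\geq1}\mu_j^{\,l-1}h_l ,
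\end{equation}
where the sum is finite, all $h_l=h_l(m,t)$ are symmetric, and $h_l\geq0$ for $l\geq1$. Consequently, if $\phi_j\leq\phi_{j+1}$ and $\mu_j\leq\mu_{j+1}$, then $\delta_m\lest\delta_m^*$ for every $m$, and the total numbers of jobs satisfy $L(t)\lest L^*(t)$ for every $t$.
\end{theorem}
\begin{proof}
\emph{Step 1: the forward equations.} We allow a quota $b\in\{1,2,\dots,\infty\}$: after $b$ completions, station $j$ stops and takes no more capacity. The line of the theorem has $b=\infty$. For $j=1$ a quota amounts to ignoring all arrivals after the $b$th.

Let $n_i$ count the completions at station $i$. The state space at time $t$ is
\[
E_t=\{\bn:A(t)\geq n_1\geq\dots\geq n_K\geq0,\ n_j\leq b\},
\]
and functions on $E_t$ are extended by zero. With $e_i$ the unit vectors, station $i$ is \emph{active} at $\bn$ if $\bn+e_i\in E_t$. Let $w(\bn)$ be the total weight of the active stations. It vanishes only at the maximal state, which we call \emph{terminal}. For any other state, write its probability as $w(\bn)W(\bn,t)$. Introduce the commuting differential operators
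\[
u_i=\mu_i+\phi_i\,\partial_t .
\]
Between arrivals, the forward equations of the nonterminal states form the closed system
\begin{equation}\label{fw}
\sum_{i\text{ active at }\bn}u_iW(\bn)=\sum_{i=1}^K\mu_iW(\bn-e_i).
\end{equation}

\emph{Step 2: a symmetric system.} Put $k=k(\bn)=n_j-n_{j+1}$. A \emph{fibre} is the set of states with given $(n_i)_{i\neq j}$, and it is indexed by $k=0,1,\dots$ up to some maximum. The set of active stations other than $j,j+1$ is constant on a fibre. Let $c$ be their total weight and $U$ the sum of their operators $u_i$, and define
\[
\mathcal{U}f(\bn)=Uf(\bn)-\sum_{i\neq j,j+1}\mu_if(\bn-e_i)-\mu_j\mu_{j+1}f(\bn-e_{j+1}).
\]
For nonterminal $\bn$, consider between arrivals the equations
\begin{align}
\mathcal{U}Z(\bn)+(u_j+u_{j+1})Z(\bn)&=Z(\bn-e_j),&&k(\bn)\geq1,\label{Z1}\\
\mathcal{U}Z(\bn)+u_ju_{j+1}Z(\bn+e_j)&=0,&&k(\bn)=0.\label{Z0}
\end{align}
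They have a unique smooth solution for any initial values. To see this, treat the fibres in increasing order of $\sum_{i\neq j}n_i$, and let $Z_k$ be the values on the current fibre. If the fibre is a single nonterminal state, then $c>0$ and (\ref{Z0}) is of first order. If it has several states, the first two equations are
\[
UZ_0+u_ju_{j+1}Z_1=f_0,\qquad(U+u_j+u_{j+1})Z_1=Z_0+f_1,
\]
with known smooth $f_0,f_1$. Eliminating $Z_0$ gives $(U+u_j)(U+u_{j+1})Z_1=f_0+Uf_1$. This is a second order equation with leading coefficient $(c+\phi_j)(c+\phi_{j+1})>0$, and prescribing $(Z_0,Z_1)$ initially is equivalent to prescribing $(Z_1,\partial_tZ_1)$. The equations for $Z_2,Z_3,\dots$ are then of first order.

\emph{Step 3: every solution $Z$ gives a solution of (\ref{fw}).} For nonterminal $\bn\in E_t$ set
\begin{equation}\label{WZ}
Y(\bn)=Z(\bn)-u_jZ(\bn+e_j),\qquad W(\bn)=\mu_j^{k}\,Y(\bn).
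\end{equation}
After division by $\mu_j^k$, equation (\ref{fw}) becomes
\begin{equation}\label{Yeq}
\mathcal{U}Y(\bn)+\big(1_{\{j\text{ active}\}}u_j+1_{\{k\geq1\}}u_{j+1}\big)Y(\bn)=Y(\bn-e_j).
\end{equation}
Suppose that $j$ is active at $\bn$. For $i\neq j$, if $\bn-e_i\notin E_t$ then $\bn+e_j-e_i\notin E_t$. Hence $\mathcal{U}Y(\bn)=\mathcal{U}Z(\bn)-u_j\,\mathcal{U}Z(\bn+e_j)$. Apply $u_j$ to (\ref{Z1}) at $\bn+e_j$, and subtract the result from the equation at $\bn$. For $k\geq1$ this is (\ref{Yeq}). For $k=0$ it is $\mathcal{U}Y(\bn)+u_jY(\bn)=0$, which is again (\ref{Yeq}).

Suppose that $j$ is not active at $\bn$. Then $Y=Z$ at $\bn$ and at every $\bn-e_i$ with $i\neq j$. For $k=0$, equation (\ref{Z0}) is (\ref{Yeq}). For $k\geq1$, so is (\ref{Z1}) once $u_jZ(\bn)$ is moved to the right-hand side.

\emph{Step 4: initial values and arrivals.} Let $j\geq2$, so that all jobs arrive at time 0. Take $Z(\mathbf{0},0)=1/\phi_1$ and all other initial values zero. Since $k(e_1)=0$, equation (\ref{Z1}) gives $\partial_tZ(\bn,0)=0$ whenever $k(\bn)\geq1$. So $wW$ is initially the unit mass at $\mathbf{0}$, as required.

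Let $j=1$. Before the first arrival the only state is terminal. We treat the arrivals one at a time, even when they are simultaneous. When $A$ increases from $n_0$ to $n_0+1$, give the new states the value $Z=0$. At the states with $n_1=n_2=n_0$ put
\begin{equation}\label{upd}
Z(\bn)=\frac{c+\phi_1+\phi_2}{(c+\phi_1)(c+\phi_2)}\,P(\bn),
\end{equation}
where $P(\bn)$ is the probability of $\bn$ just before the arrival. Keep all other values.

We check that this update leaves $wW$ unchanged. At the new states, $W=0$. If $n_1<n_0$, then by (\ref{WZ}) and (\ref{Z1}) the value $W(\bn)$ involves only values of $Z$ at states whose second coordinate is less than $n_0$ and whose first is at most $n_0$. These are unchanged, and so is $w(\bn)$. If $n_1=n_0$, then just after the update (\ref{Z1}) gives $(c+\phi_1+\phi_2)\,\partial_tZ(\bn+e_1)=Z(\bn)$. Therefore
\[
W(\bn)=\mu_1^k\,\frac{c+\phi_2}{c+\phi_1+\phi_2}\,Z(\bn).
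\]
For $k\geq1$, the value before the update was $\mu_1^kZ(\bn)$, and $w$ changes from $c+\phi_2$ to $c+\phi_1+\phi_2$. For $k=0$, the new weight is $w=c+\phi_1$, and (\ref{upd}) gives $wW=P(\bn)$.

In both cases, uniqueness for the forward equations shows that $wW$ gives the true probabilities of the nonterminal states at all times.

\emph{Step 5: properties of $Z$.} Equations (\ref{Z1}) and (\ref{Z0}) are symmetric, as are the initial values for $j\geq2$. In (\ref{upd}), $P(\bn)$ is $c$ times the old value of $Z(\bn)$ if $c>0$. If $c=0$ it is the probability that the line is empty, which is symmetric by work conservation. By induction over the arrivals, $Z$ is symmetric.

Let $k(\bn)\geq1$. By construction, $Z(\bn,\cdot)$ is continuous, piecewise smooth and zero at time 0. We claim that it is nonnegative for the line without quota. Take $b=n_j$. The equations and updates for the states $\bn'$ with $n'_j\leq b$ and $n'_{j+1}<b$ involve $Z$ only at such states, and they are the same with and without the quota $b$. So the quota does not change $Z(\bn,t)$. With the quota, station $j$ is not active at $\bn$, and $Z(\bn,t)=\mu_j^{-k}W(\bn,t)\geq0$.

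\emph{Step 6: departures.} For $b=\infty$,
\[
\Prob(\delta_m\leq t)=\mu_K\int_0^t\sum_{\bn:\ n_K=m-1,\ n_{K-1}\geq m}W(\bn,s)\,ds .
\]
Put $k_0=1$ if $j=K-1$ and $k_0=0$ otherwise. The sum runs over the states with $k\geq k_0$ in a family of fibres that does not depend on the rates or weights. On each fibre, (\ref{WZ}) telescopes:
\begin{align*}
&\sum_{k\geq k_0}\mu_j^k\big(Z_k-\mu_jZ_{k+1}-\phi_j\partial_tZ_{k+1}\big)\\
&\qquad=\mu_j^{k_0}\Big(Z_{k_0}-\phi_j\sum_{l\geq1}\mu_j^{\,l-1}\partial_tZ_{k_0+l}\Big).
\end{align*}
Integration gives (\ref{exch}) with
\[
h_0=\mu_K\mu_j^{k_0}\int_0^t\sum Z_{k_0}(s)\,ds,\qquad h_l=\mu_K\mu_j^{k_0}\sum Z_{k_0+l}(t),\quad l\geq1,
\]
the sums being over that family. The factor $\mu_K\mu_j^{k_0}$ is symmetric for both values of $k_0$, so Step 5 gives the stated properties. It follows that
\[
\Prob(\delta_m\leq t)-\Prob(\delta_m^*\leq t)=\sum_{l\geq1}\big(\phi_{j+1}\mu_{j+1}^{\,l-1}-\phi_j\mu_j^{\,l-1}\big)h_l .
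\]
This yields both orderings, since $\delta_m\leq t$ if and only if $L(t)\leq A(t)-m$.\qed
\end{proof}

\begin{corollary}
Suppose that $\phi_1\leq\dots\leq\phi_K$ and $\mu_1\leq\dots\leq\mu_K$. If all jobs arrive at time $0$ to an empty line, this order stochastically minimizes each departure time among all $K!$ orders. For equal weights, it is the order of decreasing mean requirement.
\end{corollary}
\begin{proof}
Any order can be sorted by adjacent exchanges, each of which removes an inversion. Apply Theorem \ref{th:K} to each exchange.\qed
\end{proof}

For $j\geq2$ the assumption on the input cannot be omitted in general.

\begin{proposition}\label{prop:ce}
For all large $K$ there are a line with equal weights and $\nu_{K-1}<\nu_K$, and an input of four jobs, such that exchanging the last two stations strictly decreases $E(\delta_3)$.
\end{proposition}
\begin{proof}
This is shown in Appendix \ref{app:ce}.\qed
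\end{proof}

\section{Numerical Results}\label{sec:num}
All values in this section come from the closed formulas above.

Take the parameters of \cite[Fig.~1]{dim}: $\lambda_0=1$, $\lambda_1=0.5$, $\tau=4$, $\gamma=2$, $\nu_1=4$, $\nu_2=5$. By Theorem \ref{th:order}, the given order is stochastically better exactly for $p\leq1/2$, and the exchanged order exactly for $p\geq5/9$. Here $\lambda=5/4$ and $M=163/112$. At $p=3/4$ we have $(1-p)\nu_2=\lambda$. So $\Delta=163/448$ exactly, and (\ref{Lzero}) and (\ref{EQ}) give $E(L)\approx1.545$ and $E(Q_2)\approx0.905$.

Next take $\nu_1=12$, $\nu_2=3/2$, $p=1/3$, $\lambda_0=2/5$, $\lambda_1=1/5$ and $\gamma=\tau/2$. For every $\tau$ the line operates two thirds of the time and $\rho=3/8$. We find $\kappa_-=11/6\approx1.83$, $\kappa_+=55/18\approx3.06$ and
\[
M=\frac{13}{45}+\frac{4}{125\tau},\qquad d(1)=\frac14-\frac{5\tau}{16(5\tau+1)} .
\]
For $\tau=4$ we get $\kappa\approx1.56$, so the given order has the smaller mean. For $\tau=1/20$ we get $\kappa\approx3.91$, so the exchanged order has the smaller mean. Replacing the line by a reliable but slower one with Poisson arrivals and the same load gives $\kappa=208/135\approx1.54$. That approximation therefore selects the wrong order when $\tau=1/20$.

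\section{Conclusion}
For two coupled exponential stations, interchangeability is replaced by the reciprocity law (\ref{recs}). In the stable Markovian model one order is stochastically better precisely when its first station has neither the larger weight nor the larger product of weight and service parameter. For longer lines that start empty, this rule is sufficient for the first pair of stations under any input, and for every adjacent pair when all jobs arrive at once.

Two questions remain open. When the two inequalities conflict, (\ref{crit}) does not compare the means for $\kappa_-\leq\kappa\leq\kappa_+$, and we have not shown that they cross only once as the load grows. Also, Proposition \ref{prop:ce} does not exclude that the rule minimizes the stationary mean number of jobs in longer lines.

\appendix
\section{On the necessity of $\mu_1\leq\mu_2$}\label{app:nec}
We complete the proof of Theorem \ref{th:order}. Suppose that (\ref{tail3}) has nonnegative coefficients and that $r<1$. Let $R$ be the radius of convergence of $G(x,0)$. By (\ref{bal}),
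\[
g(i,0)\geq\frac{d_{i+1}}{a(0)+\sigma},\qquad g(i,k+1)\leq\frac{a(0)+\sigma}{\mu_2}\,g(i,k).
\]
The first inequality and $G(1,1)<\infty$ give $1\leq R\leq x_0$, with $x_0$ as in Lemma \ref{lem:zero}.

For small $\eta>0$ define weights on $\mathbb{Z}$ by
\[
\omega(i)=c_\eta\min\big\{(R+\eta)^i,\ (R+\eta)^{i_0}(R-\eta)^{i-i_0}\big\},
\]
where $c_\eta$ is fixed by $\sum_i\omega(i)g(i,0)=1$. Since $G(R+\eta,0)=\infty$, we can choose $i_0$ so large that $c_\eta\leq\eta$. Then
\[
\omega(i)\leq\eta(R+\eta)^i,\qquad R-\eta\leq\omega(i+1)/\omega(i)\leq R+\eta .
\]
The sums $\sum_i\omega(i)g(i,k)$ are at most $((a(0)+\sigma)/\mu_2)^k$. Along a suitable sequence $\eta\to0$ they therefore converge for all $k$, to limits that we write as $R^{-k}V_k$. Here $V_0=1$, and for every integer $l$,
\begin{equation}\label{shift}
\sum_i\omega(i+l)g(i,k)\to R^{\,l-k}V_k .
\end{equation}
Because $a$ and $\chi$ converge beyond $x_0$, dominated convergence allows us to sum (\ref{shift}) over $l\geq0$ against their coefficients.

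Multiply (\ref{bal}) by $\omega(i)$, sum over $i\geq0$ and pass to the limit. The boundary term $\mu_1\omega(-1)g(0,k-1)$ tends to zero, and we obtain
\begin{equation}\label{Vrec}
(a(R)+\sigma)V_k=\mu_1V_{k-1}+\frac{\mu_2}{R}V_{k+1},\qquad k\geq1 .
\end{equation}
If $R<x_0$, the source term is at most $\eta\,d(R+\eta)\to0$. In that case (\ref{Vrec}) also holds for $k=0$, with $V_{-1}=0$.

Next replace each power $x^l$ in (\ref{tail3}) by $\omega(l)$. The image of $\chi(x)x^kG_k(x)$ converges to $\chi(R)V_k$. Only finitely many $k$ have $qr^k>p$. So the nonnegativity of the coefficients and Fatou's lemma give
\[
\sum_k(p-qr^k)^+V_k\leq\sum_k(qr^k-p)^+V_k<\infty .
\]
Hence $V_k\to0$.

Let $z_1,z_2$ be the roots of $(\mu_2/R)z^2-(a(R)+\sigma)z+\mu_1$, with $|z_1|\leq|z_2|$. Their product is $R/r>1$, so $|z_2|>1$. Equation (\ref{Vrec}) can be written as
\[
V_{k+1}-z_1V_k=z_2(V_k-z_1V_{k-1}).
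\]
Since $V_k\to0$, this forces $V_1=z_1V_0$, then $V_k=z_1^k$, and finally $|z_1|<1$.

If $R<x_0$, the equation for $k=0$ gives $V_1-z_1V_0=z_2\neq0$, a contradiction. If $R=x_0$, put $y_i=\nu_i/(\nu_i+a(x_0))$ for $i=1,2$. By Lemma \ref{lem:zero}, $y_1,y_2>1$ and $y_1y_2=x_0$. Since $\mu_1/y_1+\mu_2/y_2=\sigma+a(x_0)$, the roots are $y_1$ and $y_2/r$. Both exceed 1, which contradicts $|z_1|<1$. Hence $r\geq1$.\qed

\section{On later arrivals in longer lines}\label{app:ce}
We prove Proposition \ref{prop:ce}. All weights are equal, and the last two stations, called the pair, have parameters $(1,3)$ or $(3,1)$. We use an auxiliary clock that runs at speed $1/\max(1,N)$ when $N$ jobs are in service. On this clock every job in service is served at speed 1.

First replace stations $1,\dots,K-2$ by an ideal stage, in which each job needs exactly $\ell$ units of work, never waits, and receives its own share of the capacity. Let $0<\varepsilon<1<\ell$, and let the four jobs arrive at times $0$, $0$, $2\ell+2$ and $2\ell+2+\varepsilon$.

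Jobs 1 and 2 reach the pair together at time $2\ell$. Let $B$ be the number of busy stations of the pair when job 3 arrives. By work conservation, $\Prob(B=0)$ is the same for both orders. The state with two busy stations is entered at the first completion and is left at rate 2. Hence
\[
\Prob(B=2)=e^{-2}-e^{-4}\ \text{ for }(1,3),\qquad \Prob(B=2)=3(e^{-4}-e^{-6})\ \text{ for }(3,1).
\]
As $3e^{-2}<1$, the quantity $E[(1+B)^{-2}]$ is strictly smaller for $(1,3)$.

Let $\xi\leq\varepsilon$ be the work received by job 3 before job 4 arrives. It depends neither on $\ell$ nor on the requirements of jobs 3 and 4 in the pair. It equals $\varepsilon/(1+B)$ with probability tending to 1 as $\varepsilon\to0$. On the auxiliary clock, job 4 reaches the pair $\xi$ time units after job 3. The gap $\delta_4-\delta_3$ is the same on both clocks, since only job 4 is then present.

Let $S_i,T_i$ be the two requirements of job $i$ in the pair. Always $\delta_4-\delta_3\leq\varepsilon+S_4+T_4$. With probability tending to 1 as $\ell\to\infty$, jobs 1 and 2 leave before job 3 reaches the pair, and then
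\[
\delta_4-\delta_3=T_4+(S_4-T_3)^++\big(\xi-S_3-(T_3-S_4)^+\big)^+ .
\]
For both orders, the first two terms have total mean $1+\frac13-\frac14=\frac{13}{12}$, and $\Prob(S_3+(T_3-S_4)^+\leq z)\sim\frac34z$ as $z\downarrow0$. Therefore
\[
\lim_{\ell\to\infty}E(\delta_4-\delta_3)=\frac{13}{12}+\frac38\,\varepsilon^2E[(1+B)^{-2}]+o(\varepsilon^2).
\]
By work conservation, $E(\delta_4)$ does not depend on the order. So we can fix a small $\varepsilon$, and then a large $\ell$, for which $E(\delta_3)$ is strictly larger for $(1,3)$.

It remains to replace the ideal stage by $K-2$ exponential stations with parameter $(K-2)/\ell$. As $K\to\infty$, the total requirement of each job at the first $s$ of them is $\ell s/(K-2)+o(1)$ in probability, uniformly in $s$. On the auxiliary clock the line is an ordinary tandem queue. Given its arrival epochs $I_1\leq\dots\leq I_4$, job $i$ leaves station $s$ at the maximum, over $i'\leq i$, of $I_{i'}$ plus the largest sum of requirements along a monotone path from $(i',1)$ to $(i,s)$. Such a path has at most four segments, one for each job. Hence this time is $I_i+\ell s/(K-2)+o(1)$, uniformly in $s\leq K-2$ and in the epochs.

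Thus the waiting times before the pair tend to zero. Real time, as a function of auxiliary time, converges uniformly to its version for the ideal stage. That version is continuous in the epochs, and all these functions have slope at least 1. So $I_3$, $I_4$ and then $\delta_3$ converge in probability to their ideal values. Finally, $\delta_3$ is at most the last arrival time plus the total work, which is bounded in $L^2$. Hence $E(\delta_3)$ converges, and the strict inequality holds for all large $K$.\qed

\end{document}
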